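\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\re}{Re}

\title{The Matrix--Vector Complexity of High-dimensional\\ Multi-stage Stochastic Optimization with Fixed Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
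In this paper, we determine the total work that first-order methods need for convex $T$-stage stochastic optimization in high dimension. We consider problems with bounded data and multipliers, and algorithms that access the last-stage matrix through matrix--vector products and the last-stage feasible set through prox-mappings. For every fixed $T\ge2$ and a known distribution with at most $m$ outcomes per stage, we show that $\Theta(\epsilon^{-1}\min\{m,\epsilon^{-2}\}^{T-1})$ products are necessary and sufficient to find an $\epsilon$-optimal first-stage decision. The lower bound holds for all randomized algorithms, even if exponentially many prox-mappings are free, the matrices and costs are deterministic, and the right-hand sides are stage-wise independent. Thus, in the worst case, scenarios cannot share work. Two-stage problems with many outcomes need $\Theta(\epsilon^{-3})$ products, and the $\mathcal O(\epsilon^{-(2T-1)})$ primal-dual steps of dynamic stochastic approximation are optimal. For strongly convex objectives we obtain the lower bound $\Omega(\epsilon^{-(T-1/2)})$, again the order achieved by that method. The main tool is an exact identity for the subspace that an adaptive algorithm learns from a random unitary matrix.
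\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-stage stochastic optimization models decisions that alternate with random observations. We study the problem
\begin{equation}\label{prob}
f^*:=\min_{x_1\in X_1}\big\{f(x_1):=\ip{c_1}{x_1}+\cQ_2(x_1)\big\},
\end{equation}
whose value functions are given by $\cQ_{T+1}=0$ and, for $t=2,\ldots,T$,
\begin{equation}\label{value}
\begin{aligned}
\cQ_t(u)&:=\E[Q_t(u,\xi_t)],\\
Q_t(u,\xi_t)&:=\min\{\ip{c_t}{x}+\cQ_{t+1}(x):\ A_tx=b_t+B_tu,\ x\in X_t\}.
\end{aligned}
\end{equation}
The sets $X_t$ are convex and compact, and $\xi_t=(A_t,B_t,b_t,c_t)$. For dependent data, the expectations are conditional on the history.

Lan and Zhou~\cite{LZ} introduced dynamic stochastic approximation (DSA) for such problems. It nests $\mathcal O(\epsilon^{-2})$ primal-dual steps at each of the first $T-1$ stages and $\mathcal O(\epsilon^{-1})$ steps at the last one. Each step consists of a few matrix--vector products and prox-mappings, so the total work is $\mathcal O(\epsilon^{-(2T-1)})$ such operations in any dimension. For $T=2$, this is the $\mathcal O(\epsilon^{-2})$ scenarios of stochastic approximation~\cite{NJLS}, multiplied by the cost of solving each recourse problem from scratch.

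There is good reason to suspect that this is wasteful. In many models the matrices are deterministic and the stages are independent, so the subproblems of a stage differ only in their right-hand sides. Much of computational stochastic programming exploits this fact. Stochastic decomposition~\cite{HS} reuses dual solutions, stochastic dual dynamic programming (SDDP)~\cite{PP} shares cuts among all nodes of a stage, and implementations routinely use warm starts. When the state dimension is small, sharing provably removes the exponential dependence on $T$ (see \cite{Lan,ZS} and, recently, \cite{Lec}). We ask whether sharing of any kind can improve the dimension-free bound of DSA.

Existing lower bounds do not settle this question. The optimality statements in \cite{LZ,LS} concern the number of scenarios and rest on the analysis of sample average approximation~\cite{Sha,Rea}. Bounds on samples say nothing once the distribution is known. The lower bounds in \cite{ZS} apply to dual dynamic programming methods. For one linearly constrained problem, $\Omega(1/\epsilon)$ products are needed~\cite{Nem92,OX}, but it does not follow that $m$ such problems with a common matrix need $m$ times as many. Indeed, for finite sums of $m$ Lipschitz convex functions with prox oracles, randomization reduces the factor $m$ to $\sqrt m$~\cite{WS}. Other recent work obtains large savings for nested expectations~\cite{SHK}, and for multi-stage problems when the allowed error grows with $T$~\cite{ZJ}.

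In this paper, we show that in high dimension no saving is possible. We consider the class with bounded data and multipliers defined in Section~\ref{sec:model}, where $\|A_T\|\le\Lambda$, the matrix $A_T$ is accessed by products, and the set $X_T$ by prox-mappings. For fixed $T$ and a known distribution with at most $m$ outcomes per stage, the worst-case number of products is
\begin{equation}\label{main}
\Theta\Big(\frac{\Lambda}{\epsilon}\,\min\{m,\epsilon^{-2}\}^{T-1}\Big).
\end{equation}
In the hard instances only the right-hand sides are random, and they are stage-wise independent. Hence a primal-dual method on the extensive form is optimal when $m\le\epsilon^{-2}$, and DSA is optimal otherwise, although neither uses independence or fixed recourse. To the best of our knowledge, \eqref{main} is new already for $T=2$.

The proof has to overcome three difficulties. First, products are linear, so one product can be applied to a superposition of many scenarios. Diagonal estimators~\cite{BKS} extract many numbers at once in this way. We show that the subspace learned from a random unitary matrix has, in expectation, an exactly flat spectrum, whatever the algorithm does. This limits how many low-frequency vectors it can contain. Second, a prox-mapping may reveal the solution of one scenario exactly, and the algorithm could subtract it from a superposition to uncover the next one. We pair each solution with a twin that is never given away, and charge the work to the twin. Third, the first-stage decision must depend on many recourse problems. We arrange this by nesting Shamir's secret sharing scheme~\cite{Shamir} inside convex stages.

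Random matrices have been used for product lower bounds in \cite{SER,BHSW,Chewi}. The reduction in \cite{Chewi} simulates $K$ adaptive products by about $K^2$ block Krylov products, which loses too much for our purpose. Our identity is an adaptive form of Aleksandrov's spectral averaging (see \cite{Simon}, and \cite{KN} for a single Krylov sequence). The consistency argument between stages is that of the sum-check protocol~\cite{LFKN}.

The rest of the paper has three parts. Section~\ref{sec:convex} proves \eqref{main}, Section~\ref{sec:sc} treats strongly convex objectives, and Section~\ref{sec:concl} discusses the scope of the results.

\subsection{Notation and terminology}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_D$ for the orthogonal projector onto a subspace $D$. Coordinate vectors are denoted by $e_j$, the standard simplex in $\R^q$ by $\Delta_q$, and $\{1,\ldots,m\}$ by $[m]$. On $\C^n$ we put $\ip{a}{a'}=a^*a'$. When $\C^n$ appears in an optimization problem, it is identified with $\R^{2n}$ under the inner product $\re\ip{\cdot}{\cdot}$. A unitary matrix $U$ is then a real orthogonal matrix with transpose $U^*$.

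We use the following concentration inequality (see \cite{MM}; the sphere case follows by taking one column). Let $W$ be Haar distributed on the unitary group of $\C^d$, or uniform on its unit sphere. If $h$ is complex-valued and $\ell$-Lipschitz for $\|\cdot\|_F$, then
\begin{equation}\label{conc}
\Prb\{|h(W)-\E h(W)|>\delta\}\le4\exp(-c_0d\delta^2/\ell^2),
\end{equation}
where $c_0>0$ is an absolute constant.

\section{Problems with generally convex objectives}\label{sec:convex}

We first state the model and the results. We then develop the tools on matrix--vector products, construct the hard instances, and analyze them.

\subsection{The oracle model and the main results}\label{sec:model}

For $T\ge2$ and $\Lambda\ge8$, let $\cP(T,\Lambda)$ be the class of problems \eqref{prob}--\eqref{value}, of any dimensions, with the following properties.
\begin{itemize}
\item Each $X_t$ lies in the ball of radius $6$ about the origin, and $\|b_t\|,\|c_t\|,\|B_t\|\le1$. Moreover, $\|A_t\|\le2$ for $t<T$ and $\|A_T\|\le\Lambda$.
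\item For every realization and every $u\in X_{t-1}$, the problem in \eqref{value} is feasible and has a Lagrange multiplier of norm at most $1$.
\end{itemize}
An algorithm may be randomized and may perform arbitrary computations. It has two oracles. A \emph{product} returns $A_Tx$ or $A_T^\top y$ for a vector of its choice. A \emph{prox call} returns the minimizer over $X_T$ of a differentiable, strictly convex function of its choice. Projections are special prox calls. The algorithm outputs $\bar x_1\in X_1$, and its \emph{error} is $\E[f(\bar x_1)]-f^*$.

The upper bounds below are essentially known. Part a) is DSA~\cite{LZ} with a known bound on the multipliers. We include the proof so that both bounds refer to the same class.

\begin{prop}\label{prop:upper}
There is an absolute constant $C$ such that error $\epsilon\in(0,1)$ is attainable on $\cP(T,\Lambda)$ with the following total numbers of products and projections, counted over all stages.
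\begin{itemize}
\item[a)] $\Lambda(CT/\epsilon)^{2T-1}$, given conditional samples of the data.
\item[b)] $C\Lambda T^2m^{T-1}/\epsilon$, given a scenario tree with at most $m$ children per node.
\end{itemize}
\end{prop}

\begin{proof}
Put $\mathcal L_t(x,y;u)=\ip{c_t}{x}+\cQ_{t+1}(x)+\ip{b_t+B_tu-A_tx}{y}$. By assumption, $Q_t(u,\xi_t)$ is the saddle value of $\mathcal L_t$ on $X_t\times\{\|y\|\le1\}$. If $(\bar x,\bar y)$ has expected duality gap at most $\epsilon_t$, then for all $u'\in X_{t-1}$,
\[
Q_t(u',\xi_t)\ge\E\min_{x\in X_t}\mathcal L_t(x,\bar y;u')\ge Q_t(u,\xi_t)+\ip{\E B_t^\top\bar y}{u'-u}-\epsilon_t .
\]
So, with $\xi_t$ sampled, $B_t^\top\bar y$ has norm at most $1$ and its mean is an $\epsilon_t$-subgradient of $\cQ_t$ at $u$.

At stage $T$, the mirror-prox method~\cite{Nem04} gives $\epsilon_T=\epsilon/T$ in $\mathcal O(\Lambda T/\epsilon)$ steps. At stage $t<T$, run $J$ steps of projected gradient descent--ascent with stepsize $J^{-1/2}$, using the above estimator for $\cQ_{t+1}$. The search directions $G_j$ have norm $\mathcal O(1)$. Let $\bar G_j$ be their conditional means. For $z=(x,y)$, the iterates $z_j=(x_j,y_j)$ satisfy
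\[
\mathcal L_t(x_j,y;u)-\mathcal L_t(x,y_j;u)\le\ip{G_j}{z_j-z}+\ip{\bar G_j-G_j}{z_j-z}+\epsilon_{t+1}.
\]
The first terms on the right sum to $\mathcal O(\sqrt J)$ by the usual regret bound. The expected maximum over $z$ of the sum of the second terms is $\mathcal O(\E\|\sum_j(\bar G_j-G_j)\|)=\mathcal O(\sqrt J)$. Thus $J=\mathcal O(T^2/\epsilon^2)$ gives $\epsilon_t=\epsilon_{t+1}+\epsilon/T$ for the averaged iterate. At stage $1$ there is no $y$, and the gap is the error. This proves a).

For b), backward induction shows that replacing each constraint by the penalty $\|A_tx_t-b_t-B_tx_{t-1}\|$ leaves all value functions unchanged. The penalized extensive form is a bilinear saddle point problem. In the probability-weighted norms, its domains have radius $\mathcal O(\sqrt T)$ and its operator has norm $\mathcal O(\Lambda)$. Mirror-prox solves it in $\mathcal O(\Lambda T/\epsilon)$ iterations, each visiting at most $Tm^{T-1}$ nodes.
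\end{proof}

Our main result is the matching lower bound.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $T\ge2$, $m\ge1$, $\Lambda\ge8$ and $0<\epsilon\le c/T$, and put
\[
\bar m:=\min\Big\{m,\Big\lfloor\frac1{200\epsilon^2}\Big\rfloor\Big\},\qquad k:=1+\Big\lfloor\frac{\bar m}{100T}\Big\rfloor .
\]
For every integer $n\ge(\bar m^{T-1}\Lambda/\epsilon)^{20}$ there is a family of problems in $\cP(T,\Lambda)$, with at most $5n$ variables per stage, such that:
\begin{itemize}
\item[a)] $A_t$, $B_t$ and $c_t$ are deterministic, and $b_2,\ldots,b_T$ are independent, each uniform on $\bar m$ points;
\item[b)] the members of the family differ only in $A_T$ and $X_T$;
\item[c)] every algorithm that knows the family and uses at most
\[
c\,\frac{\Lambda}{\epsilon}\,k^{T-1}
\]
products and at most $\exp(\sqrt n)$ prox calls has error at least $1.2\,\epsilon$ on some member.
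\end{itemize}
\end{thm}

Since $k>\bar m/(100T)$, Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} give \eqref{main}. A dimension at least as large as the lower bound is unavoidable, because one product per column reveals the whole matrix.

\subsection{Basic tools: adaptive products with a random unitary matrix}\label{sec:tools}

Throughout this subsection, $N\ge1$ is an integer, $L$ is a multiple of $100$ exceeding a sufficiently large absolute constant, and $n\ge(NL)^{20}$. Let $U$ be a Haar unitary matrix on $\C^n$, and define
\begin{equation}\label{fejer}
\Phi:=\frac1L\sum_{j=0}^{L-1}U^j,\qquad F:=L\Phi\Phi^*=\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)U^j\succeq0 .
\end{equation}
The matrix $F$ has norm at most $L$. It is of order $L$ only on eigenvectors of $U$ with eigenvalues within $\mathcal O(1/L)$ of $1$.

A \emph{query} asks for $Ua$ or $U^*a$. It adds $a$ or $U^*a$, respectively, to the complex subspace $D$ on which $U$ is known. Initially $D=\{0\}$. Queries may depend on earlier answers and on any randomness independent of $U$. By the invariance of Haar measure and induction on the queries, conditionally on the past,
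\begin{equation}\label{cond}
U=\hat U+V,\qquad \hat U:=UP_D,
\end{equation}
where $V$ vanishes on $D$ and is a Haar distributed isometry from $D^\perp$ onto $(UD)^\perp$.

\begin{lem}\label{lem:flat}
After any bounded number of adaptive queries, $\E[\tr(P_DF)-\dim D]=0$.
\end{lem}

\begin{proof}
In \eqref{cond}, $\zeta V$ has the same law as $V$ whenever $|\zeta|=1$. Averaging the polynomial $(\hat U+\zeta V)^j$ over the unit circle gives
\begin{equation}\label{mean}
\E[U^j\mid\text{past}]=\hat U^j,\qquad j\ge1 .
\end{equation}
A query either leaves $D$ unchanged or adds a unit vector $d\perp D$. In the latter case $\tr(P_DF)-\dim D$ changes by $\ip{d}{Fd}-1$.

For a query of $U$, the vector $d$ is determined by the past and $\hat Ud=0$. Hence $\ip d{U^jd}$ has conditional mean zero for $j\ge1$. For a query of $U^*$, we have $d=U^*d'$, where $d'\perp UD$ is determined by the past. Then $\ip d{U^jd}=\ip{d'}{U^jd'}$ has conditional mean $\ip{d'}{\hat U^jd'}=0$. Negative $j$ follow by conjugation. By \eqref{fejer}, every increment has conditional mean zero.
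\end{proof}

We now define the vectors that an algorithm will have to find. Let $\beta_1,\ldots,\beta_N$ be the first coordinate vectors of $\C^n$. Let $z_1,\ldots,z_N$ be uniform unit vectors, independent of each other and of $U$. The $i$-th \emph{target} and its \emph{twin} are
\begin{equation}\label{targets}
p_i:=L^{-1/2}F(\beta_i+z_i),\qquad p_i':=L^{-1/2}F(\beta_i-z_i).
\end{equation}

Let $\cG$ be the event that the Gram matrix of the family
\[
\{U^j\beta_i,\ U^jz_i:\ i\in[N],\ |j|\le2L\}
\]
is within $1/L$ of the identity in operator norm. For a linear combination $a$ of this family, let $[a]$ denote its coefficient vector. On $\cG$,
\begin{equation}\label{gram}
\big|\ip a{a'}-\ip{[a]}{[a']}\big|\le\tfrac1L\|[a]\|\,\|[a']\| .
\end{equation}
Since $\sum_{|j|<L}(1-|j|/L)^2=(2L^2+1)/(3L)$, we have $\|[p_i]\|=\|[p_i']\|\le1.2$, and also $\|p_i\|\le1.2$ on $\cG$.

Consider a player who makes queries and also names unit \emph{test vectors}, to which no answer is given. Let
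\[
\mu_i:=\E[L^{-1/2}F\beta_i\mid\text{past}].
\]
Before each move of the player, we apply the following rule repeatedly until it no longer applies.

\medskip\noindent\textbf{Release rule.} If an unreleased index has $\|\mu_i\|>1/200$, release the smallest such $i$. That is, query $U$ at $a_i:=\mu_i/\|\mu_i\|$, reveal $z_i$, and make the $2L-1$ queries that add the vectors $U^j(\beta_i+z_i)$, $|j|<L$, to $D$.

\medskip\noindent
The player sees these answers and therefore knows $p_i$. They are not charged to the player. Relation \eqref{cond} and Lemma~\ref{lem:flat} apply to the whole process. Given the past, each unreleased $z_i$ is still uniform and independent of $U$.

The next result says that unreleased targets cannot be located, and that each release costs the player $\Omega(L)$ queries on average.

\begin{prop}\label{prop:sum}
Suppose that the player makes at most $K\le NL$ queries and names at most $\exp(\sqrt n)$ test vectors. Let $\nu$ be the number of released indices. There is an event $\cE\subseteq\cG$ with $\Prb(\cE)\ge1-1/n$ such that:
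\begin{itemize}
\item[a)] on $\cE$, every test vector $a$ satisfies $|\ip a{p_i}|\le1/100$ for all $i$ that are unreleased when $a$ is named;
\item[b)] $\E[\nu1_\cE]\le3\cdot10^5\,(K+1)/L$.
\end{itemize}
\end{prop}

\begin{proof}
Note that $\dim D\le K+2NL\le n/2$ throughout. Let $\cE$ be the event that $\cG$ holds and that
\begin{equation}\label{predict}
|\ip a{L^{-1/2}F\beta_i-\mu_i}|\le1/L,\qquad|\ip a{L^{-1/2}Fz_i}|\le1/L
\end{equation}
for each test vector $a$ with each then unreleased $i$, and for each pair $(a_i,i)$. Here $\mu_i$ is taken at the moment when the vector is chosen.

We bound $\Prb(\cE^c)$ by \eqref{conc}. Given the past, the first quantity in \eqref{predict} has mean zero and is $L^{3/2}$-Lipschitz in $V$. Given also $U$, the second has mean zero and is $\sqrt L$-Lipschitz in $z_i$. The event $\cG$ holds if every off-diagonal Gram entry is at most $1/(10NL^2)$ in modulus. Such an entry is $\ip a{U^ja'}$, with $a,a'$ among the $\beta_i,z_i$ and $|j|\le4L$. If $j\ne0$, it has mean zero and is $4L$-Lipschitz in $U$. If $j=0$, it vanishes or is an inner product with an independent uniform vector. Each of these conditions therefore fails with probability at most $4\exp(-c_1n^{0.7})$, for an absolute $c_1>0$. There are at most $n\exp(\sqrt n)$ conditions, so $\Prb(\cE^c)\le1/n$.

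Part a) follows from \eqref{predict}, because $\|\mu_i\|\le1/200$ for unreleased $i$ whenever the player moves.

To prove b), let $D$ be the final subspace and put
\[
H:=\operatorname{span}\{U^j(\beta_i+z_i):\ i\text{ released},\ |j|<L\}\subseteq D,\qquad P:=P_D-P_H .
\]
The space $D$ is spanned by $H$, the vectors $a_i$, and one vector for each query of the player. Hence
\begin{equation}\label{dimD}
\dim D\le\dim H+\nu+K .
\end{equation}
We now work on $\cE$ and bound $\tr(P_HF)$ and $\tr(PF)$ from below.

Let $M$ be the matrix whose $(2L-1)\nu$ columns are the vectors $U^j(\beta_i+z_i)/\sqrt2$ spanning $H$. Their coefficient vectors are orthonormal, so \eqref{gram} gives $MM^*\preceq(1+1/L)P_H$. For each column $h$, the vector $\sqrt L\,\Phi^*h$ has a unit coefficient vector. Thus $\ip h{Fh}\ge1-1/L$, and
\begin{equation}\label{trH}
\tr(P_HF)\ge\frac{\tr(M^*FM)}{1+1/L}\ge(1-2/L)(2L-1)\nu\ge\dim H-4\nu .
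\end{equation}

Next let $i$ be released. Since $a_i\in D$, \eqref{predict} yields
\[
\|P_Dp_i'\|\ge|\ip{a_i}{p_i'}|\ge1/200-2/L .
\]
Every $h\in H$ has equal coefficients on $U^j\beta_i$ and $U^jz_i$, while $p_i'$ has opposite ones. So $[h]\perp[p_i']$, and \eqref{gram} gives $\|P_Hp_i'\|\le2/L$. It follows that $\|Pp_i'\|\ge1/300$.

Write $p_i'=\Phi s_i$ with $s_i:=\sqrt L\,\Phi^*(\beta_i-z_i)$. The vectors $[s_i]$ are orthogonal with squared norm $2$. Hence the matrix $S$ with columns $s_i$, for released $i$, satisfies $\|S\|^2\le3$. Therefore
\begin{equation}\label{trP}
\frac{\nu}{300^2}\le\|P\Phi S\|_F^2\le3\|P\Phi\|_F^2=\frac3L\tr(PF).
\end{equation}

Combining \eqref{dimD}, \eqref{trH} and \eqref{trP}, we obtain on $\cE$
\[
\tr(P_DF)-\dim D\ge\frac{L\nu}{270000}-5\nu-K\ge\frac{L\nu}{3\cdot10^5}-K .
\]
Off $\cE$, the left side is at least $-n$. Its expectation is zero by Lemma~\ref{lem:flat}, which proves b).
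\end{proof}

\subsection{The hard instances}\label{sec:inst}

Fix the parameters of Theorem~\ref{thm:main}, and write $m$ for $\bar m$ from now on. Set
\[
\rho:=10\epsilon,\qquad N:=m^{T-1},\qquad\theta:=\frac{k-1}m\le\frac1{100T}.
\]
Let $L$ be the largest multiple of $100$ with $\rho L\le\Lambda$. If $c$ is small enough, then $L$ is as large as Section~\ref{sec:tools} requires, $L\ge\Lambda/(20\epsilon)$, and
\begin{equation}\label{rho}
\rho\le\tfrac12,\qquad\rho^2(m+2T^2)\le1 .
\end{equation}
Choose a prime $q$ with $\max\{m,100\}<q\le2\max\{m,100\}$, and regard $[m]$ as a set of nonzero elements of $\Fq$.

\medskip\noindent\textbf{Sharing a secret over the tree.}
The nodes of stage $t$ are the histories $\omega\in\Omega_t:=[m]^{t-1}$. We identify the leaves $\Omega_T$ with $[N]$. For $t<T$, let $\mathcal M_t$ be the set of polynomials over $\Fq$ of degree less than $k$. Let $\mathcal M_T=\Fq$ be the constant polynomials. A \emph{sharing} assigns $g_\omega\in\mathcal M_t$ to each $\omega\in\Omega_t$, in such a way that
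\[
g_{(\omega,j)}(0)=g_\omega(j)\qquad\text{for all non-leaf }\omega\text{ and all }j\in[m].
\]
Its \emph{secret} is $g_\emptyset(0)$. The sharings form a vector space over $\Fq$. We draw one uniformly, independently of $U$ and the $z_i$.

\begin{lem}\label{lem:secret}
Suppose that a procedure adaptively reads leaf values $g_i$ and then guesses the secret. The probability that it reads fewer than $k^{T-1}$ leaves and guesses correctly is at most $1/q$.
\end{lem}

\begin{proof}
We claim that for any set $S$ of fewer than $k^h$ leaves in a tree of height $h$, some sharing has secret $1$ and vanishes on $S$. This is trivial for $h=0$. For $h\ge1$, let $J$ be the set of children of the root with at least $k^{h-1}$ leaves of $S$ in their subtrees. Then $|J|\le k-1$. Put $g(x)=\prod_{j\in J}(1-x/j)$ at the root. Below $j\in J$ use the zero sharing. Below $j\notin J$ use $g(j)$ times the sharing given by induction. This proves the claim.

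Fix the randomness of the procedure, and consider a complete run that reads a set $S$ with $|S|<k^{T-1}$. Adding multiples of the above sharing permutes the sharings consistent with this run, and shifts the secret through $\Fq$. So the secret is uniform given the run.
\end{proof}

\noindent\textbf{Encoding.}
For $g\in\mathcal M_t$ put
\[
\enc(g):=m^{-1/2}(e_{g(1)},\ldots,e_{g(m)})\in\R^{m\times q}\quad(t<T),\qquad\enc(g):=e_g\in\R^q\quad(t=T).
\]
These are nonnegative unit vectors. Distinct polynomials agree at no more than $k-1$ points, so
\begin{equation}\label{dist}
\ip{\enc(g)}{\enc(g')}\le\theta\qquad\text{for distinct }g,g'\in\mathcal M_t .
\end{equation}
Define the states $s(\omega,g):=(e_\omega,\enc(g))$. For $2\le t\le T$, let $\Pi_t$ be the convex hull of the points
\begin{equation}\label{vertices}
\big(s(\omega,g),\ e_j,\ s((\omega,j),g')\big)
\end{equation}
over all $\omega\in\Omega_{t-1}$, $j\in[m]$, $g\in\mathcal M_{t-1}$ and $g'\in\mathcal M_t$ with $g'(0)=g(j)$. We write points of $\Pi_t$ as $(u,o,s)$, for the incoming state, the outcome and the outgoing state. We write $s=(\lambda,\pi)$ for the two blocks of a state. The polytopes $\Pi_t$ do not depend on the sharing. The sharing enters only through
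\[
Y:=\conv\Big(Y_0\cup\{(p_i,e_{g_i}):i\in[N]\}\Big),\qquad Y_0:=\{v\in\C^n:\|v\|\le\tfrac1{100}\}\times\Delta_q .
\]
We write points of $Y$ as $(v,\alpha)$.

\medskip\noindent\textbf{The stages.}
Let $j_2,\ldots,j_T$ be independent and uniform on $[m]$. Let $W:=\{(\tau,w):\|w\|\le\tau\le3\}$, in the dimension required below. Put
\[
X_1:=\conv\{s(\emptyset,g):g\in\mathcal M_1\},\qquad X_t:=\Pi_t\times W\ \ (1<t<T),\qquad X_T:=\Pi_T\times Y\times W .
\]
The first-stage cost is zero, and $s_1:=x_1$. At stage $t\ge2$ the cost is $\tau$. Let $s_{t-1}$ be the outgoing state of the previous stage, and put
\[
R_t:=(u-s_{t-1},\ o-e_{j_t}).
\]
For $t<T$ the constraint is $w=R_t$. At stage $T$ it is $w=(R_T,R',R'',R''')$, where
\begin{equation}\label{resid}
R':=\alpha-\pi,\qquad R'':=\rho\big(\lambda_i-\sqrt L\,\re\ip{\beta_i}v\big)_{i\in[N]},\qquad R''':=\frac{\rho L}{10}(v-Uv).
\end{equation}
This problem has the form \eqref{value}, and only $b_t$, which contains $e_{j_t}$, is random. The family in Theorem~\ref{thm:main} consists of these problems for all sharings and all $(U,z)\in\cG$. Parts a) and b) of the theorem are clear. The vectors $v$ and the last block of $w$ account for $4n$ real variables, and all other blocks for fewer than $n$.

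\begin{lem}\label{lem:class}
On $\cG$, the problem belongs to $\cP(T,\Lambda)$.
\end{lem}

\begin{proof}
Squared norms are at most $5$ on $\Pi_t$, $18$ on $W$, and $3$ on $Y$. So $X_t$ has radius at most $6$. Clearly $\|b_t\|,\|c_t\|,\|B_t\|\le1$, and $\|A_t\|\le\sqrt2$ for $t<T$. Adding the norms of the blocks gives
\[
\|A_T\|\le2+\sqrt2+\rho(1+\sqrt L+L/5)\le4+\rho L/2\le\Lambda .
\]
Always $\|R_t\|\le\sqrt6$. At stage $T$, the choice $v=0$, $\alpha=\pi$ gives $\|w\|\le\sqrt{6+\rho^2}\le2.5$. Hence every stage is feasible and the bound $\tau\le3$ does not affect its value. This value is thus the minimum, over the variables other than $(\tau,w)$, of the norm of the residual plus $\cQ_{t+1}$. Write the norm as a maximum over $\|y\|\le1$ and apply the minimax theorem. The maximizing $y$ is, up to sign, a multiplier, because $\min_W\{\tau\pm\ip yw\}=0$.
\end{proof}

\subsection{Complexity analysis}\label{sec:analysis}

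The first lemma shows that the last stage is cheap when it receives the correct leaf value, and expensive otherwise.

\begin{lem}\label{lem:leaf}
On $\cG$, we have $f^*\le\rho/4$. Moreover, for every leaf $i$ and every point of $X_T$,
\begin{equation}\label{leaf}
\rho(\lambda_i-\pi_{g_i}-0.11)\le\|R'\|+\|R''\|+\|R'''\| .
\end{equation}
\end{lem}

\begin{proof}
Consider the policy that uses the state $s(\omega,g_\omega)$ at each node $\omega$, and $(v,\alpha)=(p_i,e_{g_i})$ at leaf $i$. It has $R_t=0$ for all $t$, and $R'=0$. The coefficient vector of $\sqrt L\,p_i-\beta_i$ has norm at most $1.2\sqrt L$ and is orthogonal to every $[\beta_l]$. So \eqref{gram} gives $\|R''\|\le1.2\rho/\sqrt L$. The coefficient vector of $p_i-Up_i$ has $4L$ nonzero entries, each of modulus $L^{-3/2}$. So $\|R'''\|\le0.2\rho\sqrt{1+1/L}$. The total cost is at most $\rho/4$.

To prove \eqref{leaf}, put $\ell:=L/100$ and
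\[
h_i:=\frac{\sqrt L}{\ell}\sum_{j=0}^{\ell-1}U^{-j}\beta_i,\qquad h_i':=\sqrt L\sum_{j=0}^{\ell-1}\Big(1-\frac{j+1}\ell\Big)U^{-j}\beta_i .
\]
Summation by parts gives $\sqrt L\,\beta_i=h_i+h_i'-U^*h_i'$. Also $\|[h_i]\|=10$ and $\|[h_i']\|^2\le L\ell/3$, whence $\|h_i'\|\le L/10$. Thus
\begin{equation}\label{sob}
\sqrt L\,\re\ip{\beta_i}v\le\re\ip{h_i}v+\frac L{10}\|v-Uv\| .
\end{equation}

We claim that $\re\ip{h_i}v\le0.11+\alpha_{g_i}$ on $Y$. It suffices to check the points generating $Y$. On $Y_0$ the claim follows from $\|h_i\|\le11$. For $l\ne i$, \eqref{gram} gives $|\ip{h_i}{p_l}|\le12/L$. For $l=i$ it gives $\re\ip{h_i}{p_i}\le1+12/L$, and there $\alpha_{g_i}=1$. Combining the claim with \eqref{resid} and \eqref{sob}, we get
\[
\rho\lambda_i\le\|R''\|+\rho(0.11+\alpha_{g_i})+\|R'''\| .
\]
Since $\alpha_{g_i}\le\pi_{g_i}+\|R'\|$ and $\rho\le1$, this proves \eqref{leaf}.
\end{proof}

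We next propagate this bound to the first stage.

\begin{lem}\label{lem:root}
On $\cG$, every $x_1=(1,\pi)\in X_1$ satisfies
\[
f(x_1)-f^*\ge\rho\Big(0.19-\tfrac12\ip\pi{\enc(g_\emptyset)}\Big).
\]
\end{lem}

\begin{proof}
For $\omega\in\Omega_t$ and a state $s=(\lambda,\pi)$ of stage $t$, define the affine function
\[
\Psi_\omega(s):=\ip\pi{\enc(g_\omega)}+C_t(1-\lambda_\omega),\qquad C_t:=T-t+1 .
\]
Fix $\omega\in\Omega_{t-1}$ and $j\in[m]$. We claim that every $(u,o,s)\in\Pi_t$, with $u=(\lambda^u,\pi^u)$, satisfies
\begin{equation}\label{step}
\Psi_{(\omega,j)}(s)\le\theta+\sqrt m\,\pi^u_{j,g_\omega(j)}+C_{t-1}(1-\lambda^u_\omega)+C_{t-1}(1-o_j).
\end{equation}
Both sides are affine, so it suffices to check the points \eqref{vertices}. There, all terms on the right are nonnegative. If the history of the point differs from $\omega$, or its outcome differs from $j$, the left side is at most $1+C_t=C_{t-1}$, and \eqref{step} holds. Otherwise the left side equals $\ip{\enc(g')}{\enc(g_{(\omega,j)})}$. If $g(j)=g_\omega(j)$, the right side is at least $1$. If not, then $g'(0)=g(j)\ne g_{(\omega,j)}(0)$, and the left side is at most $\theta$ by \eqref{dist}. This proves the claim.

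Take an optimal policy starting from $x_1$, and let $\Psi_t$ be the value of $\Psi$ at its node and state in stage $t$. By \eqref{rho}, the right side of \eqref{step} is Lipschitz in $(u,o)$ with constant $\sqrt{m+2T^2}\le1/\rho$. Replace $(u,o)$ by $(s_{t-1},e_j)$ and average over $j$. Since $\frac1m\sum_j\sqrt m\,\pi_{j,g_\omega(j)}=\ip\pi{\enc(g_\omega)}$, we obtain
\[
\rho\,\E\Psi_t\le\rho\theta+\rho\,\E\Psi_{t-1}+\E\|R_t\|,
\]
where the expectation is over $j_2,\ldots,j_T$. At the realized leaf, the left side of \eqref{leaf} equals $\rho(0.89-\Psi_T)$. Summing over $t$ and using $(T-1)\theta\le0.01$ gives
\[
\rho(0.88-\Psi_1)\le\sum_{t=2}^T\E\|R_t\|+\E\big[\|R'\|+\|R''\|+\|R'''\|\big]\le2f(x_1).
\]
The last step uses the fact that the norms of four blocks sum to at most twice the norm of their concatenation. Finally, $\Psi_1=\ip\pi{\enc(g_\emptyset)}$ and $f^*\le\rho/4$.
\end{proof}

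We are now ready to prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only part c) remains. Draw $U$, the $z_i$ and the sharing at random, and run the algorithm with its budgets enforced. For $c$ small enough, the budget of products satisfies $K\le10^{-7}Lk^{T-1}\le NL$.

We compare the true run with a simulated run, carried out by a player as in Proposition~\ref{prop:sum}. By \eqref{resid}, a product is answered by one query to $U$ or $U^*$. When an index $i$ is released, the player reads the leaf value $g_i$. A prox call for a function $\psi$ is answered by the minimizer $\hat x$ of $\psi$ over
\[
\hat X:=\Pi_T\times\conv\big(Y_0\cup\{(p_i,e_{g_i}):i\text{ released}\}\big)\times W .
\]
Let $a$ be the $v$-block of $-\nabla\psi(\hat x)$. If $a\neq0$, the player names $a/\|a\|$ as a test vector.

On $\cE$, the point $\hat x$ also minimizes $\psi$ over $X_T$. To see this, let $x\in X_T$ have $Y$-component $(p_i,e_{g_i})$ with $i$ unreleased. Replace $p_i$ by $a/(100\|a\|)$, or by $0$ if $a=0$. This gives a point $x'\in\hat X$. By the optimality of $\hat x$ over $\hat X$ and Proposition~\ref{prop:sum}.a),
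\[
\ip{-\nabla\psi(\hat x)}{x-\hat x}=\ip{-\nabla\psi(\hat x)}{x'-\hat x}+\re\ip a{p_i}-\frac{\|a\|}{100}\le0 .
\]
The set $X_T$ is the convex hull of $\hat X$ and such points $x$, so $\hat x$ is optimal over $X_T$. By induction on the calls, the two runs coincide on $\cE$.

Write the output of the simulated run as $\bar x_1=(1,\bar\pi)$, where $\bar\pi=\sum_g\gamma_g\enc(g)$ is a convex combination chosen by a fixed rule. Draw $g$ with probabilities $\gamma_g$, and guess that the secret is $g(0)$. By \eqref{dist},
\[
\ip{\bar\pi}{\enc(g_\emptyset)}\le\theta+\gamma_{g_\emptyset}.
\]
The simulated run depends on the sharing only through the $\nu$ leaves that it reads. Lemma~\ref{lem:secret} and Proposition~\ref{prop:sum}.b) therefore give
\begin{align*}
\E\big[\ip{\bar\pi}{\enc(g_\emptyset)}1_\cE\big]
&\le\theta+\frac1q+\Prb\big(\cE\cap\{\nu\ge k^{T-1}\}\big)\\
&\le0.02+\frac{3\cdot10^5(K+1)}{Lk^{T-1}}\le0.12 .
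\end{align*}
The optimality gap is nonnegative, $\cE\subseteq\cG$, and $\Prb(\cE)\ge0.99$. By Lemma~\ref{lem:root}, the output of the true run satisfies
\[
\E\big[(f(\bar x_1)-f^*)1_\cG\big]\ge\rho\,(0.19\cdot0.99-0.06)\ge1.2\,\epsilon .
\]
Hence the error is at least $1.2\,\epsilon$ on some member of the family.
\end{proof}

Two remarks are in order. Firstly, the hard instances have no statistical difficulty, since their distribution is known and has at most $m$ outcomes per stage. The whole bound is computational. Secondly, the two factors in \eqref{main} have separate sources. The factor $\Lambda/\epsilon$ is the length $L$ of the filter in \eqref{fejer}. The cap $\epsilon^{-2}$ on the branching comes from \eqref{rho}: reading one of $m$ blocks of a unit vector, with effect $\rho$ on the cost, takes a multiplier of size $\rho\sqrt m$.

\section{Problems with strongly convex objectives}\label{sec:sc}

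For strongly convex costs, Lan and Zhou~\cite{LZ} use $\mathcal O(\epsilon^{-1})$ steps at each of the first $T-1$ stages and $\mathcal O(\epsilon^{-1/2})$ at the last. This is $\mathcal O(\epsilon^{-(T-1/2)})$ steps in total. We show that this order cannot be improved either. Let $\cP_{\rm sc}(T,\Lambda)$ be defined like $\cP(T,\Lambda)$, but with stage costs $\ip{c_t}x+\|x\|^2/2$ and multipliers of norm at most $2$.

\begin{cor}\label{cor:sc}
For each $T\ge2$ there is $c_T>0$ such that the following holds for all $m\ge1$, $\Lambda\ge8$, $0<\epsilon\le c_T$ and all sufficiently large $n$. There is a family in $\cP_{\rm sc}(T,\Lambda)$, with at most $5n$ variables per stage, deterministic matrices and costs, and known independent right-hand sides with at most $m$ outcomes per stage, on which every algorithm with error at most $\epsilon$ and at most $\exp(\sqrt n)$ prox calls needs at least
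\[
c_T\,\frac{\Lambda}{\sqrt\epsilon}\,\min\{m,\epsilon^{-1}\}^{T-1}
\]
products.
\end{cor}

\begin{proof}
Put $\epsilon':=10\sqrt{T\epsilon}$ and $\sigma:=\epsilon'/(100T)$, so that $\sigma\epsilon'=\epsilon$. Take the family of Theorem~\ref{thm:main} for the accuracy $\epsilon'$. Multiply all $X_t$ and $b_t$ by $\sigma$, and add $\|x_t\|^2/2$ to each stage cost. Each new oracle call is simulated by one old call. The added terms total between $0$ and $18T\sigma^2=0.18\,\epsilon$. So an algorithm within the budget of Theorem~\ref{thm:main} has error at least $1.2\,\sigma\epsilon'-0.18\,\epsilon>\epsilon$ on some member. For fixed $T$, that budget has the stated order.

It remains to bound the multipliers. For $t<T$, an optimal solution has $\tau=\|w\|\le\sqrt6\,\sigma$. For $t=T$, the feasible point in the proof of Lemma~\ref{lem:class} has cost at most $2.5\sigma+18\sigma^2<3\sigma$. In both cases the bound $\tau\le3\sigma$ is inactive and can be dropped. Eliminating $(\tau,w)$ then leaves the finite convex penalty $\|w\|+\|w\|^2$ on the residual. One of its subgradients at the optimum is, up to sign, a multiplier, and has norm at most $1+6\sigma\le2$.
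\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined, for every fixed number of stages, the dimension-free number of matrix--vector products needed for convex multi-stage stochastic optimization when the last feasible set is accessed by prox-mappings. It equals the cost of one recourse problem multiplied by $\min\{m,\epsilon^{-2}\}^{T-1}$. Fixed recourse, stage-wise independence and full knowledge of the distribution do not lower this order. Any method that reaches $A_T$ and $X_T$ only through these oracles is subject to the bound, however it shares cuts, reuses dual solutions or chooses starting points.

The result has limits. The dimension in Theorem~\ref{thm:main} is polynomial in $\Lambda/\epsilon$ for fixed $T$ but exponential in $T$, and we have not optimized it or the constants. The upper and lower bounds differ by a factor polynomial in $T$ per stage. Methods that read and factorize $A_T$ lie outside the model. Finally, our proof hides information in $X_T$. We do not know whether \eqref{main} remains valid when all feasible sets are explicitly given boxes.

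\begin{thebibliography}{99}
\bibitem{BKS} C.~Bekas, E.~Kokiopoulou and Y.~Saad. An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.} 57, 2007.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
\bibitem{HS} J.~L. Higle and S.~Sen. Stochastic decomposition: an algorithm for two-stage linear programs with recourse. \emph{Math. Oper. Res.} 16, 1991.
\bibitem{KN} R.~Killip and I.~Nenciu. Matrix models for circular ensembles. \emph{Int. Math. Res. Not.}, 2004.
\bibitem{Lan} G.~Lan. Complexity of stochastic dual dynamic programming. \emph{Math. Program.} 191, 2022.
\bibitem{LS} G.~Lan and A.~Shapiro. Numerical methods for convex multistage stochastic optimization. arXiv:2303.15672, 2023.
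\bibitem{LZ} G.~Lan and Z.~Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324, 2017; \emph{Math. Program.} 187, 2021.
\bibitem{Lec} V.~Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.
\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM} 39, 1992.
\bibitem{MM} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Nem92} A.~Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 2009.
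\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.
\bibitem{PP} M.~Pereira and L.~Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Math. Program.} 52, 1991.
\bibitem{Rea} M.~Reaiche. A note on sample complexity of multistage stochastic programs. \emph{Oper. Res. Lett.} 44, 2016.
\bibitem{SHK} B.~\c{S}en, Y.~Hu and D.~Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Commun. ACM} 22, 1979.
\bibitem{Sha} A.~Shapiro. On complexity of multistage stochastic programs. \emph{Oper. Res. Lett.} 34, 2006.
\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{Simon} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle}. American Mathematical Society, 2005.
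\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{ZJ} J.~Zhang and P.~Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
\bibitem{ZS} S.~Zhang and X.~A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. \emph{Math. Program.} 196, 2022.
\end{thebibliography}

\end{document}
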